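# Infinite Lewis Weights Are Not Competitive for the k-Server Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\ell_\infty$-Lewis weights of a graph whose vertex set changes over time. These weights coincide with the *generalized resistive inverse* of Coppersmith, Doyle, Raghavan and Snir (STOC'90), and so define a memoryless $k$-server algorithm. That algorithm has the optimal competitive ratio $k$ on trees and on every space of $k+1$ points. Coppersmith et al. asked whether its ratio is bounded by a function of $k$ on all metric spaces. Their lazy adversary conjecture would give the bound $2k-1$.

Our main result is a negative answer. For every $k\ge 25$, the algorithm has *no finite ratio* against an adaptive online adversary, already on a weighted graph of treewidth two. Against an oblivious adversary, its worst-case ratio is $2^{\Omega(k)}$.

The cause is that $\ell_\infty$-Lewis weights can vanish. We prove that every rule whose weights stay within a bounded factor of each other is competitive on all metric spaces. Hence, for $k\ge25$ and $p\ge2$, the $\ell_p$-Lewis weights are competitive on all spaces exactly when $p$ is finite. Adding any fixed positive constant to the $\ell_\infty$ weights gives a ratio polynomial in $k$.

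## 1 Introduction

Let $G$ be a connected simple graph with edge lengths $d_e>0$ and incidence vectors $b_e$. Its $\ell_p$-Lewis weights ($\ell_p$-LW) are those of the matrix with rows $b_e^T/\sqrt{d_e}$ [Lew78, CP15]. Electrically, give edge $e$ the conductance $c_e=w_e^{1-2/p}/d_e$, and let $R_e$ be the resulting effective resistance. For finite $p$, the weights $w$ are determined by

$$R_e=w_e^{2/p}\,d_e\qquad\text{for all } e. \tag{1.1}$$

For $p=\infty$ we have $c_e=w_e/d_e$, and the condition becomes that of D-optimal design:

$$R_e\le d_e\ \text{ for all } e,\qquad R_e=d_e\ \text{ whenever } w_e>0. \tag{1.2}$$

Suliman and Weinstein [SW23] proposed $\ell_\infty$-LW as a general way to reweight a network. They observed that, for unit lengths, these weights minimize the largest edge resistance. They studied the effect on the Kirchhoff index and on random walks, and asked what role higher-order Lewis weights play in graph theory. We take up the oldest algorithmic use of these weights on graphs that we know of, which appeared under another name.

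**Lewis Weights as an Online Algorithm.** In the $k$-server problem [MMS90], $k$ servers occupy a set $S$ of points in a metric space. Each request must be covered by a server, and the cost is the total distance moved. Lewis weights suggest the following algorithm.

> *The $\ell_p$-Lewis rule.* On a request $h\notin S$, compute the $\ell_p$-LW of the complete graph on $S\cup\{h\}$, with distances as lengths. Move server $s$ to $h$ with probability proportional to $c_{hs}$.

Condition (1.2) is the definition of the generalized resistive inverse in [CDRS90], so the $\ell_\infty$-Lewis rule is their resistive server algorithm, known as RWALK. They proved that it is $k$-competitive, which is optimal, on all spaces of $k+1$ points. They proved the same for *resistive* spaces, whose distances are effective resistances; these include trees. In that case their potential is $k$ times a matching cost, plus the Kirchhoff index of the Lewis-weighted graph on $S$.

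For general spaces they obtained the ratio $2k-1$ against a *lazy* adversary, which moves only when the algorithm covers all of its servers. They conjectured that lazy adversaries are the worst case for this algorithm, and left open even the following question:

> *Is the competitive ratio of the $\ell_\infty$-Lewis rule bounded by some function of $k$ on all metric spaces?*

To our knowledge, the question has remained open. Peserico [Pes02] showed that lazy adversaries need not be the worst case for memoryless algorithms in general. We know of no such result for this rule.

Much more is known for $p=2$, where $c_e=1/d_e$ and the rule is the Harmonic algorithm. Its worst-case ratio is at least $k(k+1)/2$ [RS94], and this is tight against lazy adversaries [BCNR02]. Grove [Gro91] proved that it is competitive, Bartal and Grove [BG00] gave the bound $O(2^k\log k)$, and Huang [Hua26] recently obtained $2k^4$. With memory, the ratio $k$ is attainable on every space [CKZ26].

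### 1.1 Main Results

Unless we say otherwise, ratios are against an adaptive online adversary, as in [CDRS90]. Our main result answers the question and refutes the conjecture.

**Theorem 1.1.** *For every $k\ge25$ there is a metric space $X$ of $k+9$ points on which the $\ell_\infty$-Lewis rule has no finite competitive ratio. The space is the shortest-path metric of a weighted graph of treewidth two.*

The adversary places 25 servers once and never moves again. The algorithm pays for every request, whatever its coin flips and however many extra servers it has. On graphs of treewidth one, the same rule is optimal.

The failure survives approximation. A *network rule* assigns a connected network to each set of $k+1$ points, and moves $s$ to $h$ with probability proportional to $c_{hs}$ in the network of $S\cup\{h\}$.

**Corollary 1.2.** *Fix $k\ge 25$. If a network rule is $(1+\epsilon)k$-competitive on every $(k+1)$-point subspace of $X$, then its ratio on $X$ is $\Omega_k(\epsilon^{-1/2})$. For $\epsilon=0$ its ratio on $X$ is infinite.*

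Weakening the adversary does not give a polynomial ratio either.

**Theorem 1.3.** *On a weighted graph of treewidth two with $O(k)$ vertices, the $\ell_\infty$-Lewis rule has ratio $2^{\Omega(k)}$ against an oblivious adversary.*

**Weights That Do Not Vanish.** Call an algorithm *$\kappa$-bounded* if, on every uncovered request $h$, it moves server $s$ with probability proportional to $\theta_s/d(h,s)$ for some numbers $\theta_s\in[1,\kappa]$. These numbers may depend on the whole history.

**Theorem 1.4.** *On every metric space, every $\kappa$-bounded algorithm has ratio at most*

$$20\kappa k^2(1200\kappa)^{8\min\{k,\;5\kappa\ln(k+1)\}}.$$

For $\kappa=1$ this is weaker than Huang's bound. Its purpose is to allow arbitrary weights. The exponent of $k$ must grow at least linearly in $\kappa$ (Remark 6.4).

**Corollary 1.5.** *Let $k\ge2$. On every metric space:*

1. *For $2\le p<\infty$, the $\ell_p$-Lewis rule has ratio $k^{O(pk)}$.*
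2. *For $0<\eta\le1$, the rule with conductances $(w_e+\eta)/d_e$, where $w$ are the $\ell_\infty$-LW, has ratio $k^{O(\eta^{-1}\log(2/\eta))}$.*

We do not settle the range $3\le k\le24$, or whether some other memoryless rule has a near-linear ratio.

## 2 Technical Overview

**Switching Edges Off: Overview of Theorems 1.1 and 1.3.** While the set $S\cup\{h\}$ stays fixed, its uncovered point performs a random walk on one connected network, and eventually reaches every server. With several uncovered points, the adversary can change the network between steps.

Our switch is a 4-cycle with sides of length 3. Under Lewis weights, its opposite corners have resistance 4. Deleting one of the other two corners raises this to 6.

We glue such cycles at a hub and place a depot of spare servers far away. By (1.2), an edge has weight zero when the rest of the network already makes its resistance small enough. We choose the lengths so that two things hold:

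- The far corner of a complete cycle has no edge to the depot.
- If seven cycles are broken but keep their far corners, the hub has no edge to the depot.

The depot always has neighbours, but the adversary only requests points that are not among them at that moment. So the spare servers never move.

**Overview of the General Upper Bound (Theorem 1.4).** We use a minimum-cost matching between the two sets of servers, as in [CDRS90]. The cost of a pair is a concave function of its length. Its slope drops whenever a growing ball has gained a fixed fraction of adversary servers. Weighting distances by such counts is in the spirit of [Gro91, BG00]. Huang [Hua26] also assigns online servers to adversary locations.

The difficulty is that many online servers may sit near the request while their partners are far away. We therefore let a pair pay a fee in return for a discount on its whole cost. When one of these servers moves, either its discount makes the damage small or its fee covers the damage.

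**Organization of this paper.** §3 collects background. §4 proves Theorem 1.1 and Corollary 1.2, §5 proves Theorem 1.3, and §6 proves Theorem 1.4 and Corollary 1.5.

## 3 Preliminaries

### 3.1 Effective Resistance and Lewis Weights

A connected network with conductances $c\ge0$ on $n$ vertices has Laplacian $L_c=\sum_ec_eb_eb_e^T$. Its effective resistances are $R(x,y)=(e_x-e_y)^TL_c^+(e_x-e_y)$. We use the following standard facts.

- $R$ is a metric [KR93].
- $c_eR_e\le1$ for every edge, and $\sum_ec_eR_e=n-1$ (Foster's theorem).
- $(f(x)-f(y))^2\le R(x,y)\,f^TL_cf$ for every vector $f$.
- A random walk from $x$ to $y$ and back crosses edge $e$, in each direction, $c_eR(x,y)$ times in expectation [CRR+97].

**Fact 3.1** ([CDRS90]; see also [SW23]). *Every connected simple graph with positive lengths carries exactly one connected network satisfying (1.2). We call it the Lewis network.*

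*Proof.* The function $\log\det(L_c+\frac1n\mathbf 1\mathbf 1^T)-\sum_ec_ed_e$ is strictly concave where it is finite, and attains its maximum over $c\ge0$. Its partial derivatives are $R_e-d_e$, so (1.2) is its optimality condition. ∎

In a Lewis network, $c_e\le1/d_e$ and $\sum_ec_ed_e=n-1$.

### 3.2 Competitive Analysis

An *adaptive online* adversary sees the algorithm's past moves, chooses a request, and serves it with its own servers before the algorithm does. An *oblivious* adversary fixes the sequence in advance and pays the offline optimum. An algorithm is *$\gamma$-competitive* if its expected cost is at most $\gamma$ times the adversary's expected cost, plus a constant independent of the adversary. Servers start at distinct points, and no server moves on a covered request.

**Lemma 3.2.** *Fix a network rule on a finite space and a set $S_0$ of $k$ points. Under independent uniform requests from $S_0$, the configuration almost surely reaches $S_0$ and stays there.*

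*Proof.* Suppose $S\ne S_0$ and take $h\in S_0\setminus S$. In the network of $S\cup\{h\}$, take a path with fewest edges from $h$ to $S\setminus S_0$. All its vertices except the last lie in $S_0$. With positive probability they are requested in order and the uncovered point follows the path. This increases $|S\cap S_0|$. So the absorbing state $S_0$ is reachable from every state of a finite Markov chain. ∎

## 4 $\ell_\infty$-LW Are Not Competitive

### 4.1 The Space and Its Lewis Networks

Take a *hub* $o$, a *gate* $g$, and $m$ *arms*. Arm $i$ has two *middles* $y_i,y_i'$ and a *tip* $u_i$. The edges are:

- $oy_i$, $oy_i'$, $y_iu_i$ and $y_i'u_i$, of length 3;
- $og$, of length 27;
- $u_ig$, of length 31;
- edges of length 3 from $g$ to some number of leaves.

The gate and its leaves form the *depot*. The other $3m+1$ points form the *field*. The graph is series-parallel with pendant leaves, so it has treewidth two. Every edge is a shortest path, and all nonzero distances lie in $[3,34]$.

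Let $T$ be a set containing the hub and the depot. An arm is *full* if all three of its points are in $T$. It is *long* if its tip is in $T$ but it is not full. It is *open* if its tip is not in $T$.

**Lemma 4.1.** *If at least seven arms are long, then the Lewis network of the complete graph on $T$ is supported on the following edges:*

1. *the leaf edges, and the edges from $o$ to those middles of open arms that lie in $T$, each with conductance $1/3$;*
2. *the four edges of length 3 of each full arm, each with conductance $1/4$;*
3. *for each long arm, the path from $o$ to $g$ through its points in $T$.*

*In particular, the only field points adjacent to the depot are tips of long arms.*

*Proof.* A path in item 3 has lengths $(3,3,31)$, or $(6,31)$ if both middles are missing. Give the union of these paths its own Lewis network, and add the edges of items 1 and 2 with the stated conductances. The pieces meet only at cut vertices, so (1.2) holds on every listed edge. By Fact 3.1, it remains to check that $R\le d$ on all pairs in $T$.

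*Reduction to one pair.* Any two points of $T$ are joined by a shortest path that avoids tips outside $T$. Indeed, a segment through such a tip can be rerouted through $o$ at no extra length. A middle outside $T$ can then occur only between $o$ and the tip $u_i$ of a long arm, where $R(o,u_i)\le6$.

By the triangle inequality for $R$, we need only check the edge $og$ and the edges $u_ig$ of full arms. A full arm has $R(o,u_i)=4$, and $4+27=31$. So it suffices to prove that $R_0:=R(o,g)\le27$.

*The pair $o,g$.* Suppose $R_0>27$, and fix the path of a long arm.

All its edges have positive conductance. Two zero edges would disconnect the network. If exactly one edge $e$ were zero, the others would be bridges, and $R_e$ would equal $R_0$ plus their lengths. This exceeds 33, contradicting $R_e\le d_e$. Hence $R_e=d_e$ along the path.

Let $P=\sum_e1/c_e$ be the series resistance of the path. The rest of the network acts as one resistor between its ends. By the series and parallel laws, an edge with $1/c_e=\alpha P$ has

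$$R_e=\alpha(1-\alpha)P+\alpha^2R_0 .$$

Let $x$ be the value of $\alpha$ on the edge of length 31. Every other edge has $\alpha\le1-x$, so $x\alpha P\le R_e\le\alpha P$. Summing over those edges, whose lengths total 6, gives

$$x(1-x)P\le6\le(1-x)P .$$

The edge of length 31 satisfies $31=x(1-x)P+x^2R_0$. Therefore

$$x^2R_0\ge25\qquad\text{and}\qquad 6x+27x^2\le31 .$$

The second inequality forces $x<29/30$. It follows that

$$\frac P{R_0}\le\frac6{x(1-x)}\cdot\frac{x^2}{25}=\frac{6x}{25(1-x)}<\frac{6\cdot29}{25}<7 .$$

At least seven such paths join $o$ and $g$ in parallel. So $1/R_0=\sum1/P>1/R_0$, a contradiction. ∎

### 4.2 Proof of Theorem 1.1

Take $m=8$ arms and a depot of $k-16$ points. The field has 25 points, so the space has $k+9$. The algorithm's servers fill the depot, and the other 16 are in the field.

Call an arm *standard* if it holds servers at its tip and at exactly one middle. The adversary keeps the algorithm in the following five states, starting from A. Arms that are not mentioned are standard.

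| State | Hub | Non-standard arms | Request | Possible moves |
|---|---|---|---|---|
| A | empty | none | $o$ | a middle → B |
| B | occupied | arm $i$ holds only its tip | $y_i$ | $o$ → A; $u_i$ → C |
| C | occupied | arm $i$ holds only one middle | its other middle | $o$ → D |
| D | empty | arm $i$ holds only its two middles | $o$ | a middle of arm $i$ → C; another middle → E |
| E | occupied | arm $i$ holds only its two middles, arm $j$ only its tip | $u_i$ | a middle of arm $i$ → B, with $j$ in place of $i$ |

In every row, $T=S\cup\{h\}$ contains the hub and the depot, and all arms except possibly arm $i$ are long. So Lemma 4.1 applies, and the last column lists all possible neighbours of the request. In state E, arm $i$ is full in $T$, so $u_i$ is not adjacent to the gate.

Every request is an uncovered field point and costs the algorithm at least 3. The adversary covers the field once, at cost at most $25\cdot34$, and pays nothing afterwards. ∎

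### 4.3 Approximate Lewis Weights (Proof of Corollary 1.2)

Fix a set $T$ of $k+1$ points. Let $c$ be its Lewis network. Let $c'$ be the rule's network, scaled so that $\sum_ec'_ed_e=k$, with resistances $R'$.

On the subspace $T$, an adversary can alternate its own uncovered point between $x$ and $y$. Each time, it requests the algorithm's uncovered point until the two agree. Per round trip it pays $2d(x,y)$, while the rule pays $2kR'(x,y)$ in expectation. Hence $R'\le(1+\epsilon)d$.

Let $\mu_1,\dots,\mu_k$ be the nonzero eigenvalues of $L_c^+L_{c'}$. Then

$$\sum_j\mu_j=\sum_ec_e'R_e\le k,\qquad\sum_j\mu_j^{-1}=\sum_ec_eR'_e\le(1+\epsilon)k .$$

Adding these gives $\sum_j(\mu_j-1)^2/\mu_j\le\epsilon k$, so $|\mu_j-1|\le k\sqrt\epsilon$. All conductances $c_e$ are at most $1/3$, and all weighted degrees of $c$ are at least $1/34$. Thus the move distributions of $c$ and $c'$ differ by $O_k(\sqrt\epsilon)$.

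Now play the strategy of §4.2. Each request leaves the five states with probability $O_k(\sqrt\epsilon)$. When that happens, the adversary restores state A by Lemma 3.2 and covers the field again, at cost $O(k)$. Between two such events the rule pays $\Omega_k(\epsilon^{-1/2})$ in expectation. For $\epsilon=0$ the event never happens. ∎

## 5 An Exponential Lower Bound for Oblivious Adversaries (Proof of Theorem 1.3)

Let $m=\lfloor(k-1)/3\rfloor$ be large, and take a depot of $k-m-1$ points. The initial configuration $S_0$ consists of the depot, the hub and all tips.

In a *round*, choose an arm $i$ uniformly at random. Request the block $(y_i,o,y_i',o)$ a total of $m$ times, and then request $u_i$. The round *fails* if a middle of arm $i$ is empty just before its last request. These requests do not depend on the algorithm's moves.

Let $Y$ be the number of long arms at the start of a round. We follow the process until a round fails or $Y<10$. Until then, as we now check, each round starts with the hub and depot occupied and with $m$ servers in the arms.

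**One round.** Consider a request to an empty middle, followed by the request to $o$. By Lemma 4.1, one of three things happens:

- the tip of arm $i$ fills the middle;
- the hub fills the middle and is refilled from another arm;
- the hub fills the middle and is refilled from a middle of arm $i$.

The number of occupied middles of arm $i$ increases in the first two cases and is unchanged in the third. So a round takes at most two servers from other arms. At least $Y-3\ge7$ arms therefore stay long, which justifies Lemma 4.1 inductively. If the round does not fail, its last request is either covered or made to a full arm, so neither the hub nor the depot loses a server.

At a request to $o$, the conductance from $o$ to arm $i$ is at most $2/3$. Another long arm $j$ has $R(o,u_j)\le6$. Hence the edges leaving the set formed by $o$ and arm $i$ have total conductance at least $1/6$. The edge $u_ig$ contributes at most $1/31$, so the conductance from $o$ to other arms exceeds $1/8$.

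The hub is thus refilled from another arm with probability at least $1/7$. Each block that starts with an empty middle increases the number of occupied middles with probability at least $1/7$. A round therefore fails with probability $2^{-\Omega(m)}$.

**Drift of $Y$.** Suppose $10\le Y\le m/300$. Call a round *harmful* if arm $i$ is long or a server is taken from another long arm.

When a server is taken from another arm, at most $Y+1$ of the other arms are long. Each has conductance at most $1/3$ to $o$. At least $(m-2-2(Y+1))/3\ge m/4$ other arms are nonempty and not long, and each has conductance at least $1/3$ to $o$. So the server comes from a long arm with conditional probability at most $5/300$. A round is harmful with probability at most $11/300$.

Let $Y'$ be the next value of $Y$. If the round is neither harmful nor failed, then $Y'=Y$ when arm $i$ was full, and $Y'\ge Y+1$ when it was open. At most $m/3$ arms are full. Hence

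$$\mathbb E\big[2^{-(Y'-Y)};\ \text{no failure}\big]\le\frac13+\frac23\cdot\frac12+8\cdot\frac{11}{300}<1 .$$

Let $Z=2^{-Y}$, frozen once $Y<10$ and set to zero after a failed round. Allowing also for $Y>m/300$, each round increases $\mathbb EZ$ by at most $8\cdot2^{-m/300}$. Initially $Z=2^{-m}$. By Markov's inequality and a union bound, the process survives $t=2^{\Omega(m)}$ rounds with probability at least $1/2$.

In each surviving round, the chosen arm is not full with probability at least $2/3$, and then the algorithm pays at least 3. Its expected cost over the $t$ rounds is at least $t$.

**Repetition.** After the $t$ rounds, append enough random requests from $S_0$ to restore $S_0$ with probability at least $1/2$ from any configuration (Lemma 3.2). Repeat this whole epoch.

Each epoch costs the algorithm at least $t/2$ in expectation. An offline solution pays at most $68k$ per epoch, by covering the field and then returning to $S_0$. By averaging, there are fixed sequences of arbitrarily many epochs with the same bounds. The ratio is at least $t/(136k)=2^{\Omega(k)}$. ∎

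## 6 Bounded Weights Are Competitive (Proof of Theorem 1.4)

### 6.1 The Potential

Put $K=1200\kappa$ and $Q=K^2$. Define $n_0=1$ and $n_{t+1}=\lfloor(1+\frac1{4\kappa})n_t\rfloor+1$. Let $J$ be the last index with $n_J\le k+1$. Then

$$n_{t+1}-1-n_t\le\frac{n_t}{4\kappa},\qquad n_{t+1}\le2n_t,\qquad J\le\min\{k,\ 5\kappa\ln(k+1)\}.$$

Let $a_1,\dots,a_k$ be the adversary's servers. For a point $z$, put $r_0(z)=0$. For $1\le t\le J$, let $r_t(z)$ be the $(n_t-1)$-th smallest of the distances $d(z,a_i)$. Define

$$\rho_{J+1}(z)=\infty,\qquad\rho_t(z)=\min\Big\{\frac{r_t(z)}K,\ \frac{\rho_{t+1}(z)}{3K}\Big\}\quad(0\le t\le J).$$

For $t\le J$, the function $\rho_t$ is $(1/K)$-Lipschitz in $z$ and in each $a_i$. Define the *level* $\ell(z,r)=\max\{t:\rho_t(z)\le r\}$, and set

$$F_z(r)=\int_0^rQ^{-\ell(z,y)}\,dy=Q^{-J}r+\sum_{t=1}^J(Q^{1-t}-Q^{-t})\min\{r,\rho_t(z)\}.$$

The fees and the cost of a pair are

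$$E_N(z)=K\sum_{v=1}^NQ^{N+1-2v}\rho_v(z),\qquad \phi(z,x)=\min_{0\le N\le J}Q^{-3N}\big[F_z(d(z,x))+E_N(z)\big].$$

Let $N(z,x)$ be the largest minimizer. For fixed $z$, the cost $\phi(z,x)$ is a concave nondecreasing function of $d(z,x)$ that vanishes at zero. For online servers $s_1,\dots,s_k$, the potential is

$$\Phi=\min_{\pi}\sum_i\phi(s_{\pi(i)},a_i),$$

where $\pi$ ranges over permutations.

We first note that

$$N(z,x)\ge\ell(z,d(z,x)). \tag{6.1}$$

Indeed, let $1\le N\le\ell(z,d(z,x))$ and write $F=F_z(d(z,x))$. Then $F\ge Q^{1-N}\rho_N$ and $E_N=QE_{N-1}+KQ^{1-N}\rho_N$. So $F+E_N\le Q^3(F+E_{N-1})$, and $N$ is at least as good as $N-1$.

**Lemma 6.1.** *For points $z,x,s,a$, put $\delta=d(z,x)$, $D=d(z,s)$, $N=N(z,x)$ and $N'=N(s,a)$. Then*

$$\phi(z,a)-\phi(s,a)-\phi(z,x)\le\begin{cases}Q^{-3N}\big[F_z(D)-F_z(\delta)-E_{N'}(s)\big]&\text{if }N'\le N,\\ Q^{-3N}Q^{-N'}(D-\delta)&\text{if }N'>N.\end{cases}$$

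*In particular, taking $x=s$ gives $\phi(z,a)\le\phi(z,s)+\phi(s,a)$.*

*Proof.* The Lipschitz property gives $\ell(z,D+y)\ge\ell(s,y)$, so

$$F_z(d(z,a))\le F_z(D)+F_s(d(s,a)).$$

If $N'\le N$, bound $\phi(z,a)$ using the index $N$. The first case follows.

If $N'>N$, use the index $N'$ instead:

$$\phi(z,a)-\phi(s,a)\le Q^{-3N'}\big[F_z(D)+E_{N'}(z)-E_{N'}(s)\big].$$

Put $B=E_N(z)+Q^{-N}D$. Then $F_z(D)\le Q^{-N}D+\sum_{v=1}^NQ^{1-v}\rho_v(z)\le B$. Applying the Lipschitz property to the terms with $v>N$ gives

$$E_{N'}(z)-E_{N'}(s)\le Q^{N'-N}E_N(z)+D\sum_{v>N}Q^{N'+1-2v}\le Q^{N'-N}B .$$

Hence $\phi(z,a)-\phi(s,a)\le Q^{-3N}Q^{N-N'}B$. By (6.1), we also have $\phi(z,x)\ge Q^{-3N}Q^{N-N'}[E_N(z)+Q^{-N}\delta]$. Subtracting gives the second case. ∎

### 6.2 One Step of the Algorithm

Suppose the adversary has served a request $h$ that the algorithm does not cover. Label the servers so that the pairs $(s_i,a_i)$ form an optimal matching and $a_1=h$. Put

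$$z=s_1,\quad\delta=d(z,h),\quad t=\ell(z,\delta),\quad N=N(z,h),\quad\lambda=Q^{-3N-t}.$$

Below, $r_v$ and $\rho_v$ are evaluated at $z$ unless another point is shown.

Let $\hat a_1=z$ and $\hat a_i=a_i$ for $i\ge2$. Write $\sigma_i=d(s_i,h)$ and $\beta_i=d(z,\hat a_i)$. If $s_i$ moves to $h$, match it to $h$ and, for $i\geq2$, match $z$ to $a_i$. Thus $\Phi$ changes by at most

$$\Delta_i=\phi(z,\hat a_i)-\phi(s_i,\hat a_i)-\phi(z,h).$$

**Lemma 6.2.**

1. *Every $i$ satisfies $\Delta_i/\sigma_i\le\lambda$.*
2. *If $\beta_i<\delta$, then $\Delta_i/\sigma_i\le-Q^{-3N}\,\dfrac{F_z(\delta)-F_z(\beta_i)}{\delta+\beta_i}$.*
3. *If $\beta_i\ge K\rho_q$ for some $q>t$, then $\Delta_i/\sigma_i\le5K^{-j}\lambda$, where $j=\lceil(q-t)/2\rceil$.*

*Proof.* Write $s=s_i$, $a=\hat a_i$ and $D=d(z,s)$. Note that $D-\delta\le\sigma_i$.

*Part 1.* By the triangle inequality for $\phi$,

$$\Delta_i\le\phi(z,s)-\phi(z,h)\le Q^{-3N}\big[F_z(D)-F_z(\delta)\big]\le\lambda\sigma_i. \tag{6.2}$$

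*Part 2.* Put $\Gamma=\phi(z,h)-\phi(z,a)$, so that $\Gamma\ge Q^{-3N}[F_z(\delta)-F_z(\beta_i)]$. If $s\ne a$, optimality of the matching and concavity give

$$\Gamma\le\phi(s,h)-\phi(s,a)\le\phi(s,a)\,\frac{d(a,h)}{d(s,a)} .$$

Therefore, also when $s=a$,

$$-\Delta_i=\Gamma+\phi(s,a)\ge\Gamma\,\frac{d(a,h)+d(s,a)}{d(a,h)}\ge\frac{\Gamma\sigma_i}{\delta+\beta_i}.$$

*Part 3.* By (6.2), we may assume $D>\delta$. Put $u=t+j\le q$.

Suppose first that $D\ge K\rho_u/2$. We have $\rho_v\le(3K)^{v-u}\rho_u$ for $v\le u$. So the average of $Q^{-\ell(z,y)}$ over $y\in[\delta,D]$ is at most

$$Q^{-u}+\sum_{v=t+1}^uQ^{1-v}\frac{\rho_v}D\le Q^{-u}+\frac2K\sum_{v=t+1}^uQ^{1-v}(3K)^{v-u}\le5K^{-j}Q^{-t}.$$

The claim follows from (6.2).

Now suppose that $D<K\rho_u/2$. Then $D<\beta_i/2$, and

$$\rho_q(s)\le\rho_q+D/K\le\beta_i/2\le d(s,a).$$

By (6.1), $N':=N(s,a)\ge q$. If $N'>N$, Lemma 6.1 gives $\Delta_i\le Q^{t-q}\lambda\sigma_i$, which suffices.

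If $N'\le N$, use $\rho_u(s)\ge\rho_u-D/K\ge D/K$ and $2u\le q+t+1$. These give

$$E_{N'}(s)\ge Q^{q+1-2u}D\ge Q^{-t}D\ge F_z(D)-F_z(\delta),$$

so Lemma 6.1 gives $\Delta_i\le0$. ∎

**Lemma 6.3.** *For all $\theta_i\in[1,\kappa]$, we have $\sum_i\theta_i\Delta_i/\sigma_i\le-K^{-8J}/10$.*

*Proof.* We use two counts. For $q\ge t$, at most $n_{q+1}-1$ indices have $\beta_i<K\rho_{q+1}$. If $r_v<\delta$, at least $n_v$ indices have $\beta_i\le r_v$, including $i=1$.

Call $i$ *near* if $\beta_i<K\rho_{t+1}$, and *far* otherwise. Every index with $\beta_i<\delta$ is near. Group the far indices by the $q$ with $K\rho_q\le\beta_i<K\rho_{q+1}$. By Lemma 6.2(3), they contribute at most

$$\kappa\sum_{j\ge1}(2^{2j}+2^{2j+1})\,n_t\cdot5K^{-j}\lambda\le\frac{120\kappa}K\lambda n_t=\frac{\lambda n_t}{10}.$$

It remains to bound the near indices.

**Case 1: $r_t\le\delta/3$.** By Lemma 6.2(2), at least $n_t$ near indices contribute at most $-\lambda/2$ each. There are at most $n_t/(4\kappa)$ other near indices, and each contributes at most $\kappa\lambda$. The near total is at most $-\lambda n_t/4$.

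**Case 2: $r_t>\delta/3$.** Then $t\ge1$. Since also $\rho_{t+1}>\delta$, we have $\rho_t>\delta/(3K)$. Let $v<t$ be the largest index with $\rho_v=r_v/K$; the index 0 qualifies. Then

$$\rho_{v+1}=(3K)^{v+1-t}\rho_t>(3K)^{v-t}\delta,\qquad r_v\le\rho_{v+1}/3\le\delta/3 .$$

An index with $\beta_i\le r_v$ has $F_z(\delta)-F_z(\beta_i)\ge\frac23Q^{-v}\rho_{v+1}$. By Lemma 6.2(2), it contributes at most $-\frac\lambda2(K/3)^{t-v}$.

There are at least $n_v\ge2^{v-t}n_t$ such indices, so together they contribute at most $-K\lambda n_t/12=-100\kappa\lambda n_t$. The other near indices contribute at most $2\kappa\lambda n_t$.

In both cases the whole sum is at most $-\lambda n_t/10$. Finally, $\lambda\ge Q^{-4J}=K^{-8J}$. ∎

### 6.3 The Competitive Ratio

*Proof of Theorem 1.4.* Suppose an adversary server moves a distance $\xi$. Every $\rho_t(z)$ changes by at most $\xi/K$, so every value $\phi(z,x)$ changes by at most $\xi$. Moving the matched endpoint adds at most another $\xi$. Thus $\Phi$ increases by at most $2k\xi$.

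In a step of the algorithm, put $W=\sum_i\theta_i/\sigma_i$. The expected cost is $\sum_i\theta_i/W\le\kappa k/W$. By Lemma 6.3, $\Phi$ decreases in expectation by at least $K^{-8J}/(10W)$. Since $\Phi\ge0$, summing over all steps gives the ratio $20\kappa k^2K^{8J}$. ∎

*Proof of Corollary 1.5.* Lewis weights satisfy $w_e=c_eR_e\le1$. So the rule in part 2 is $(1+1/\eta)$-bounded.

For part 1, we have $c_e\le1/d_e$ because $p\ge2$. Fix a pair $x,y$ and let $f=\min\{d(x,\cdot),d(x,y)\}$. Across an edge $e$, the function $f$ changes by at most $\min\{d_e,d(x,y)\}$. Hence $f^TL_cf\le\bin{k+1}{2}\,d(x,y)$, and $R(x,y)\ge d(x,y)/k^2$. By (1.1), $w_e^{1-2/p}\ge k^{2-p}$. So the rule is $k^{p-2}$-bounded, and Theorem 1.4 applies. ∎

**Remark 6.4.** The exponent of $k$ in Theorem 1.4 must grow with $\kappa$. Take points $x_0,\dots,x_k$ with $d(x_i,x_j)=M^{\max\{i,j\}}$. On a request at $x_i$, give $x_j$ weight $\kappa$ if $j>i$, and weight 1 otherwise.

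Run the uncovered point in continuous time with rates $\theta/d$, and let $\pi$ be its stationary distribution. As $M\to\infty$, balance across the cut $\{x_0,\dots,x_{j-1}\}$ gives $j\pi_j=\kappa\sum_{i<j}\pi_i$. Hence $1/\pi_0\to\prod_{j=1}^k(1+\kappa/j)$.

Expected cost accrues at rate at least $k$, so a return to $x_0$ costs at least $(1-o(1))kM/(\kappa\pi_0)$ in expectation. An adversary that alternates its uncovered point between $x_0$ and $x_1$ pays $2M$ per round trip. For fixed $\kappa$, the ratio is therefore $\Omega(k^{\kappa+1})$. For $\kappa=1$ this recovers the bound of [RS94].
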